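# Consumption and investment with uniformly bounded Value-at-Risk for power utility functions: the Basak–Shapiro gap and the exponent √2 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal consumption and investment for the utility $z^\gamma$, $0<\gamma<1$, in a Black–Scholes market with constant coefficients. The Value-at-Risk, computed at time zero and measured against the bond, is bounded at $n$ equidistant dates or at all times. All adapted strategies are allowed. As $n\to\infty$, the optimal terminal laws converge to the law approached by every maximizing sequence for the uniform bound. We describe this law when Merton's strategy violates the bound and the confidence level satisfies an explicit inequality, which is automatic for $\gamma\ge1/2$. It has an atom at the floor set by the bound, and it makes extreme losses more likely than no bound at all. The Basak–Shapiro gap below the floor stays open if the investor values consumption. Otherwise it closes at the exact order $n^{-(\sqrt2-1)}$, and the limiting log-probability of missing the floor by less than $\varepsilon$ has the exact order $-\varepsilon^{-(\sqrt2-1)}$.

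## 1 Introduction

Consider an investor who maximizes expected utility from consumption and terminal wealth under a limit on the Value-at-Risk (VaR). The limit defines a floor for the wealth, which may be missed with probability at most $\alpha$.

Basak and Shapiro [1] solved this problem for a limit imposed at maturity only. Their optimal terminal wealth has an atom at the floor. Below the floor there is a gap, so that the floor is never missed narrowly. In the worst states the investor loses more than without any limit.

A natural remedy is to impose the limit at all times. Klüppelberg and Pergamenchtchikov [10] formulated this problem with the Capital-at-Risk of Emmer, Klüppelberg and Korn [7]. They solved it in several regimes for deterministic portfolio weights and consumption rates, and concluded that the Basak–Shapiro effect is then absent. Wealth is lognormal in that class, which leaves open what an adapted strategy would do.

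Chouaf and Pergamenchtchikov [4] admit random strategies, but replace the quantile by a random substitute. Limits at finitely many dates are studied by Shi and Werker [13], Kraft and Steffensen [11], and Chen, Nguyen and Stadje [3]. Cuoco, He and Isaenko [5] show that the effect vanishes when a conditional VaR is re-evaluated along the path, which is a different constraint. We know of no description of the optimal wealth when the dates become dense.

We give such a description for the constraint of [10], with constant coefficients and power utility, under condition (3.2) below.

- The atom and the larger extreme losses survive uniform monitoring (Theorem 3.3).
- If consumption has positive weight, as in [10], the gap survives too (Theorem 3.4).
- In the pure investment problem the gap has exact order $n^{-\beta}$ for $n$ equidistant dates, where $\beta=\sqrt2-1$. In the limit, the probability of missing the floor by less than $\varepsilon$ lies between $\exp(-C\varepsilon^{-\beta})$ and $\exp(-c\varepsilon^{-\beta})$ (Theorem 3.5).

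The exponent does not depend on any parameter of the problem. For the uniform bound our results concern the limit law of maximizing sequences, and hence the terminal law of any optimal strategy. We do not prove that the supremum is attained in that case.

Optimality is verified by repeating, from date to date, the quantile argument of Dybvig [6] and He and Zhou [8]. The solution is governed by a forward and a backward heat equation, each of which is cut at the zero of the other. The main work is to construct barriers for this system that are uniform in $n$. We compare them with the solution by translation, in the spirit of the sliding method of Berestycki and Nirenberg [2].

Section 2 sets up the model, Section 3 states the problems and results, and Section 4 contains the proofs. Two technical lemmas are in the Appendix.

## 2 Formulating the Problem

### 2.1 The Model

The market consists of a bond with interest rate $r$ and of stocks with appreciation rates $\mu$ and a non-singular volatility matrix $\sigma$, all constant. The stocks are driven by a standard Brownian motion $W$ with augmented filtration $(\mathcal F_t)$. We assume $\theta=\sigma^{-1}(\mu-r\mathbf 1)\ne0$ and write $\|\theta\|_T=|\theta|\sqrt T$. A control $\varsigma=(y_t,c_t)$ produces the wealth
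$$dX_t=X_t(r+y_t'\theta)\,dt-c_t\,dt+X_ty_t'\,dW_t,\qquad X_0>0 .$$

### 2.2 The Control Processes and the Cost Function

Let $\mathcal V$ be the class of progressively measurable controls with $c\ge0$, $\int_0^T(|y_t|^2+c_t)dt<\infty$ and $X>0$. Let $\mathcal U\subset\mathcal V$ be the class used for the constrained problems of [10], in which $y_t$ and $c_t/X_t$ are deterministic. For $0<\gamma<1$ and $\kappa\ge0$ put
$$J(\varsigma)=\mathbf E\Big(\kappa\int_0^Tc_t^\gamma\,dt+X_T^\gamma\Big),\qquad q=\frac1{1-\gamma},\qquad \nu=1-\frac q2 .$$
The case $\kappa=1$ is that of [10] with equal exponents. The case $\kappa=0$ is pure investment.

### 2.3 The Risk Bound

Fix $0<\alpha<1/2$ and $0<\zeta<1$, and let $z_\alpha<0$ be the normal $\alpha$-quantile. The floor is $\ell_t=(1-\zeta)X_0e^{rt}$, and the bound at time $t$ is
$$\mathbf P(X_t<\ell_t)\le\alpha .\tag{2.1}$$

### 2.4 Reduced Variables

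We choose the unit of time so that $|\theta|=1$. This does not change $\|\theta\|_T$, nor whether $\kappa$ vanishes. Put
$$B=\theta'W,\qquad \xi_t=e^{-B_t-t/2},\qquad d\mathbf Q=\xi_T\,d\mathbf P,\qquad Y_t=X_t/\ell_t,\qquad \hat c_t=c_t/\ell_t .$$
By martingale representation, $\mathcal V$ corresponds to the pairs $(Y,\hat c)$ with $Y>0$, $\hat c\ge0$ and $Y_0=y_0:=1/(1-\zeta)$ for which $Y+\int\hat c\,dt$ is a continuous local $\mathbf Q$-martingale. The floor is now $1$. Up to a positive factor,
$$J=\mathbf E\Big(\int_0^T\kappa_tU(\hat c_t)\,dt+U(Y_T)\Big),\qquad U(y)=\frac{y^\gamma}\gamma,\qquad \kappa_t=\kappa e^{-\gamma r(T-t)} .$$

## 3 Problems and Solutions

### 3.1 The Unconstrained Problem

Put $f(t)=\kappa_t^qe^{-q(q-1)(T-t)/2}$ and $m(t)=1+\int_t^Tf(s)ds$. Merton's solution (see [9], Chapter 3) is
$$Y^0_t=m(t)e^{qS^0_t},\qquad \hat c^0_t=f(t)e^{qS_t^0},\qquad S_t^0=S_0^0+B_t+\nu t,\tag{3.1}$$
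where $m(0)e^{qS_0^0}=y_0$. Our main results assume
$$|z_\alpha|>(2-q)\|\theta\|_T\qquad\text{and}\qquad \mathbf P(Y_T^0<1)>\alpha .\tag{3.2}$$

The first inequality holds whenever $\gamma\ge1/2$ or $|z_\alpha|\ge\|\theta\|_T$. It makes $a^0(t)=\nu t-|z_\alpha|\sqrt t$ decreasing on $[0,T]$, and with it the $\alpha$-quantile of $Y_t^0$. Given the first inequality, the second therefore says exactly that Merton's strategy violates (2.1) at some time.

### 3.2 Value-at-Risk at Finitely Many Dates

Put $h=T/n$ and $t_k=kh$.

**Problem $\mathrm P_n$.** Maximize $J$ over $\mathcal V$ subject to (2.1) at $t_1,\dots,t_n$. Denote the supremum by $J_n$.

Given numbers $S_0,a_k,b_k$, define a right-continuous process $S$ as follows. Between the dates, $dS=dB+\nu\,dt$. At $t_k$ it jumps to $b_k$ if $a_k\le S_{t_k-}\le b_k$, and otherwise it does not jump. Put
$$g(t,x)=\mathbf E_{\mathbf Q}\Big(\int_t^Tf(s)e^{qS_s}ds+e^{qS_T}\,\Big|\,S_t=x\Big).$$

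**Theorem 3.1.** *The numbers can be chosen so that*
$$\mathbf P(S_{t_k-}\le a_k)=\alpha,\qquad g(t_k,b_k)=1\quad(1\le k\le n),\qquad g(0,S_0)=y_0 .\tag{3.3}$$
*Then $Y^n_t=g(t,S_t)$ and $\hat c^n_t=f(t)e^{qS_t}$ solve Problem $\mathrm P_n$. All solutions give $Y_T$ the same law, which we denote by $\Pi_n$.*

For $n=1$ and $\kappa=0$ this is the solution of [1]. Related constructions for several dates are in [3, 11].

### 3.3 Value-at-Risk at All Times

**Problem $\mathrm P_\infty$.** Maximize $J$ over $\mathcal V$ subject to (2.1) for all $t\in[0,T]$. Denote the supremum by $J_\infty$.

**Theorem 3.2.** *We have $J_n\to J_\infty$, and $\Pi_n$ converges weakly to a law $\Pi_\infty$ on $(0,\infty)$. Along every maximizing sequence of Problem $\mathrm P_\infty$, the law of $Y_T$ converges to $\Pi_\infty$.*

The bound in [10] uses the lower quantile. It implies (2.1) and follows from (2.1) with strict inequality. The nearly optimal controls in our proof satisfy the strict inequality, so the theorem holds for that version of $\mathrm P_\infty$ as well.

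### 3.4 The Optimal Terminal Wealth

Define $\mathrm{gap}_n=\sup\{\varepsilon\ge0:\Pi_n((1-\varepsilon,1))=0\}$. In the next three theorems, $c$, $C$ and $n_0$ are suitable positive constants that depend only on the model parameters.

**Theorem 3.3.** *Assume (3.2). For $n_0\le n\le\infty$,*
$$\Pi_n((0,1))=\alpha,\qquad \Pi_n(\{1\})\ge c,\qquad \Pi_n((0,y])\ge\mathbf P\big(Y_T^0\le(1+c)y\big)\quad(0<y\le c).$$
*In particular, $\Pi_\infty((0,y])/\mathbf P(Y_T^0\le y)\to\infty$ as $y\to0$.*

**Theorem 3.4.** *Assume (3.2) and $\kappa>0$. Then $\mathrm{gap}_n\ge c$ for $n_0\le n\le\infty$.*

**Theorem 3.5.** *Assume (3.2) and $\kappa=0$, and let $\beta=\sqrt2-1$. For $n_0\le n\le\infty$, with $\infty^{-\beta}=0$,*
$$c\,n^{-\beta}\le \mathrm{gap}_n\le C\,n^{-\beta},$$
$$\exp(-C\varepsilon^{-\beta})\le\Pi_n\big((1-\varepsilon,1)\big)\le\exp(-c\,\varepsilon^{-\beta})\qquad\text{for } Cn^{-\beta}<\varepsilon\le\tfrac12 .$$

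**Remark 3.6.** The exponent has the following heuristic explanation. Suppose that, at time $\tau$ before maturity, the floor corresponds to $S=-\tau^\beta$ with $\beta<1/2$. A path below the floor can reach it only by following this rising curve. The logarithmic cost of doing so is $\beta^2\tau^{2\beta-1}/(2(1-2\beta))$. A path at the floor ends strictly above it at cost $\tau^{2\beta-1}/2$. Since wealth is a $\mathbf Q$-martingale, the two costs must balance, which gives $\beta^2=1-2\beta$. Consumption destroys this balance, because a path heading for the atom then keeps a reserve of order $\tau$.

**Conclusion 3.7.** Under (3.2), a uniform VaR bound does not remove the Basak–Shapiro effect for adapted strategies. Moreover, the supremum over $\mathcal U$ under the uniform bound is strictly smaller than $J_\infty$. Indeed, a weak limit on $(0,\infty)$ of lognormal or degenerate laws is again of this kind, and $\Pi_\infty$ is not.

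## 4 Proofs

The constants $c,C$ may change from line to line and never depend on $n$. We write $G$ for a standard normal variable and $\Phi$ for its distribution function. Throughout, $\beta=\sqrt2-1$, so that
$$\beta^2=1-2\beta,\qquad 1/\beta=2+\beta .$$

### 4.1 Proof of Theorem 3.1

*Existence.* Given $S_0$ and $(b_k)$, the first equations in (3.3) determine $a_1,\dots,a_n$ successively, because $S_{t_k-}$ has a positive density. Given $(a_k)$, define $g$ backwards from $g(T,x)=e^{qx}$ by
$$g_t+\tfrac12g_{xx}-\tfrac q2g_x+fe^{qx}=0\ \text{ between dates},\qquad g(t_k-,x)=\max\{g(t_k,x),\mathbf 1_{\{x\ge a_k\}}\}.\tag{4.1}$$
Each $g(t_k,\cdot)$ is continuous and increases strictly from $0$ to $\infty$. The other equations in (3.3) therefore give new values of $(b_k)$ and $S_0$, with $b_n=0$. Both steps are continuous.

Backward induction gives $me^{qx}\le g\le me^{qx}+1$. Hence the new values satisfy $b_k\le0$ and $y_0-1\le m(0)e^{qS_0}\le y_0$. For $S_0$ in this range, $S_t\ge S_0+B_t+\nu t$ gives $a_k\ge-L$, with $L>0$ independent of $n$. Then $g\le me^{q(x+L)}$, so the new $b_k$ are at least $-L-q^{-1}\ln m(0)$.

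Thus a compact box of vectors $(S_0,b)$ is mapped into itself, and Brouwer's theorem gives a fixed point. At the fixed point, (4.1) is the recursion for the function $g$ of Section 3.2. We record that
$$me^{qx}\le g\le me^{qx}+1,\qquad a_k\ge-L,\qquad b_k\le0,\qquad -C\le S_0\le S_0^0 .\tag{4.2}$$

The process $Y^n+\int\hat c^n dt$ is a $\mathbf Q$-martingale, so the pair is admissible. It satisfies the bound, since $Y^n_{t_k}<1$ implies $S_{t_k-}<a_k$.

*Optimality.* Put $Z_t=\exp(-S_t+(q-1)(T-t)/2)$. Then $Z/\xi$ is constant between dates and $Z_T=U'(Y_T^n)$. If $\kappa>0$, also $Z_t=\kappa_tU'(\hat c_t^n)$.

For nonnegative random variables with quantile functions $F_Y^{-1},F_Z^{-1}$, write
$$\langle Y,Z\rangle=\int_0^1F_Y^{-1}(p)F_Z^{-1}(1-p)\,dp .$$
This is the minimum of $\mathbf E\,YZ$ over all couplings, attained by the countermonotone one.

Let $(Y,\hat c)$ be feasible for $\mathrm P_n$. Using an independent uniform variable, choose $Z'$ with the law of $Z_{t_{k-1}}$, countermonotone to $Y_{t_{k-1}}$ and independent of the later increments of $W$. For $t_{k-1}<t\le t_k$, the variable $Z'\xi_t/\xi_{t_{k-1}}$ has the law of $Z_{t-}$. The supermartingale property of $Y+\int\hat c\,dt$ under $\mathbf Q$ gives
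$$\langle Y_{t_k},Z_{t_k-}\rangle+\int_{t_{k-1}}^{t_k}\langle\hat c_t,Z_t\rangle dt\le\langle Y_{t_{k-1}},Z_{t_{k-1}}\rangle .$$
The jump at $t_k$ lowers $F_Z^{-1}(1-p)$ only for $p\ge\alpha$, and $F^{-1}_{Y_{t_k}}(p)\ge1$ for $p>\alpha$. Hence
$$\langle Y_{t_k},Z_{t_k}\rangle\le\langle Y_{t_k},Z_{t_k-}\rangle-\mathbf E(Z_{t_k-}-Z_{t_k}).$$

For $(Y^n,\hat c^n)$ both inequalities are equalities. Indeed, these processes are nondecreasing functions of $S$, the martingale property holds, and $Y^n_{t_k}=1$ when $S$ jumps. Summing over $k$, we see that $(Y^n,\hat c^n)$ maximizes $\langle Y_T,Z_T\rangle+\int_0^T\langle\hat c_t,Z_t\rangle dt$.

Concavity of $U$, applied to the quantile functions, now yields
$$J(Y^n,\hat c^n)-J(Y,\hat c)\ge\int_0^1\mathcal D\big(F_{Y_T}^{-1}(p),F_{Y_T^n}^{-1}(p)\big)dp,\tag{4.3}$$
where $\mathcal D(y,y')=U(y')+U'(y')(y-y')-U(y)$ is positive for $y\ne y'$. $\square$

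### 4.2 Proof of Theorem 3.2

Clearly $J_n\ge J_\infty$. All jumps of $S$ are upwards and end at or below $0$, so $\sup_t|S_t|\le C+2\sup_t|B_t|$. Hence all moments of $Y^n_t$ and $\hat c^n_t$ are bounded uniformly in $n$ and $t$, under both measures.

Let $[s]$ be the last point $t_k\le s$. Orthogonality of martingale increments gives $\int_0^T\mathbf E_{\mathbf Q}(Y^n_s-Y^n_{[s]})^2ds\le Ch$. Since $\mathbf P(A)\le C\,\mathbf Q(A)^{1/2}$, for every $\varepsilon'>0$
$$\iota_n:=\int_0^T\mathbf P\big(|Y^n_s-Y^n_{[s]}|>\varepsilon'\big)ds\to0 .$$

We start the optimal strategy after a random delay. Fix small $\delta,\varepsilon>0$. Choose a time $\mathsf t$, uniform on $[\delta,2\delta]$, and an independent event $A$ of probability $1-\varepsilon$, both $\mathcal F_\delta$-measurable. Let $(Y',\hat c')$ be the copy of $(Y^n,\hat c^n)$ driven by $W_{\mathsf t+\cdot}-W_{\mathsf t}$. The pair
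$$Y_t=y_0+(1-\varepsilon)\mathbf 1_A\big(Y'_{(t-\mathsf t)^+}-y_0\big),\qquad \hat c_t=(1-\varepsilon)\mathbf 1_{A\cap\{t>\mathsf t\}}\hat c'_{t-\mathsf t}$$
is admissible.

Take $\varepsilon'=\varepsilon(y_0-1)/(1-\varepsilon)$. The event $Y_t<1$ requires both $A$ and $Y'_{(t-\mathsf t)^+}<1-\varepsilon'$. So, for large $n$ and all $t$,
$$\mathbf P(Y_t<1)\le(1-\varepsilon)(\alpha+\iota_n/\delta)<\alpha .$$
By Merton's solution, the utility obtainable from wealth $y$ in a final period of length at most $2\delta$ is at most $e^{C\delta}U(y)$. Also $\kappa_{t+\mathsf t}\ge e^{-C\delta}\kappa_t$. Therefore $J(Y,\hat c)\ge(1-\varepsilon)^2e^{-C\delta}J_n$, which proves $J_n\to J_\infty$.

The laws of $S_T$ are tight. Let $F^{-1}$ be an almost everywhere limit of a subsequence of $F^{-1}_{Y^n_T}$. By (4.3) and Fatou's lemma, every pair feasible for $\mathrm P_\infty$ satisfies
$$\int_0^1\mathcal D(F_{Y_T}^{-1},F^{-1})\,dp\le J_\infty-J(Y,\hat c).$$
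So $F^{-1}_{Y_T}\to F^{-1}$ in measure along every maximizing sequence. In particular, $F^{-1}$ does not depend on the subsequence. $\square$

### 4.3 Two Coupled Heat Equations

Write $\tau=T-t$ and $\tau_k=T-t_k$, and put
$$u(t,x)=\mathbf P(S_t\le x)-\alpha,\qquad w(\tau,x)=1-g(T-\tau,-x).$$
At the dates, $w(\tau_k-,\cdot)$ refers to $g(t_k,\cdot)$ and $w(\tau_k,\cdot)$ to $g(t_k-,\cdot)$. Both functions are nondecreasing in $x$. Between dates,
$$u_t=\tfrac12u_{xx}-\nu u_x,\qquad w_\tau=\tfrac12w_{xx}+\tfrac q2w_x-fe^{-qx},$$
and initially $u(0,x)=\mathbf 1_{\{x\ge S_0\}}-\alpha$ and $w(0-,x)=1-e^{-qx}$.

At each date both functions are *cut*: their positive values to the left of a threshold are replaced by zero. They are coupled as follows.

| function | threshold of the cut | zero just before the cut |
|---|---|---|
| $u$ at $t_k$ | $b_k$ | $a_k$ |
| $w$ at $\tau_k$ | $-a_k$ | $-b_k$ |

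Thus $u$ and $w$ are cut solutions in the sense of Appendix A.2, with drifts $\nu$ and $-q/2$. From now on we use the notation of the Appendix.

A cut preserves any lower bound that is nonpositive where the cut acts. Hence, if $x_0\ge S_0$ and $b_k\le x_0+a^0(t_k)$ for all $t_k\le t$, then
$$u(t,x)\ge\Phi\big((x-x_0-\nu t)/\sqrt t\big)-\alpha .\tag{4.4}$$

### 4.4 The First Barrier

**Proposition 4.1.** *Assume (3.2). There are $c_1,\tau^\circ>0$ such that, for large $n$:*

1. *$b_k\le-c_1\tau_k^\beta$ whenever $\tau_k\le\tau^\circ$, and $a_n\le-c_1h^\beta$;*
2. *$u(T-\tau,-c_1\tau^\beta)\ge0$ for $h\le\tau\le\tau^\circ$, and $u(T-\tau^\circ,1)\ge c_1$.*

**Proof.** *Step 1: an initial kink.* Choose $\rho>0$ with $|z_\alpha|>2(\nu+\rho)\sqrt T$, and put $v_0=-\nu-\rho$. Let $t_*=T-R$ with $R>0$ small. By (3.2), we may take $x_0=-a^0(t_*)\ge S_0^0$ in (4.4). This gives
$$u(t_*,\cdot)\ge p_0,\qquad p_0(z)=\Phi(z_\alpha+z/\sqrt{t_*})-\alpha .$$

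Let $p$ be the bounded solution of $p_t=\frac12p_{zz}+v_0p_z$ on each half-line, with $p(t,0)=0$ and $p(t_*,\cdot)=p_0$. By coupling, $p$ is nondecreasing in $z$. The function $\tilde p=e^{v_0z+v_0^2(t-t_*)/2}p$ solves the heat equation on each half-line, with initial value $\tilde p_0=e^{v_0z}p_0$. Odd reflection and direct computation give
$$\tilde p_z(t,0\pm)=\mathbf E\,\tilde p_0'\big(\pm\sqrt{t-t_*}\,|G|\big),\qquad \frac{\tilde p_0''(0)}{\tilde p_0'(0)}=2v_0+\frac{|z_\alpha|}{\sqrt{t_*}}\ge2v_0+\frac{|z_\alpha|}{\sqrt T}>0 .$$
By Taylor's formula we can fix $R$ so small that, for some $c_0>0$,
$$\ln\frac{p_z(t,0+)}{p_z(t,0-)}-\frac{v_0^2}2(t-t_*)\ge c_0\sqrt{t-t_*},\qquad t_*\le t\le T .\tag{4.5}$$

The two slopes are bounded away from zero, and reflection shows that $p_{zz}$ is bounded on $0<|z|\le1$. As $p$ is bounded and monotone,
$$p(t,z)\ge p_z(t,0+)\,ze^{-Cz}\quad(z\ge0),\qquad p(t,z)\ge p_z(t,0-)\,ze^{C|z|}\quad(z\le0).\tag{4.6}$$

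*Step 2: the barrier.* We shall choose, in this order, a small $\vartheta\in(0,1]$, a large $N\ge3600$, a large $D\ge1$, and any sufficiently small $\epsilon\in(0,1]$. After that, $n$ is taken large. In Steps 2 and 3 the constants $C$ do not depend on these four parameters. Put
$$s=\tau+Nh,\qquad K=\epsilon s^{\beta-1/2},\qquad \omega=\sqrt{Nh/s},\qquad \eta=\frac{K\omega+2\vartheta}{\sqrt N},$$
$$\psi(s)=\epsilon s^\beta+\vartheta\sqrt s-\rho s,\qquad \phi(\tau)=\psi(\tau+Nh)-\psi(Nh),$$
and write $s_k=\tau_k+Nh$.

The function $\phi$ is concave, $\phi(0)=0$, and $\phi(\tau)\le\epsilon\tau^\beta+\vartheta\sqrt\tau-\rho\tau$. Put $\tau_*=(2\vartheta/\rho)^2$. For small $\vartheta$ and $\epsilon$ we have $\tau_*\le R/2$, $\phi<0$ on $[\tau_*,R]$, and $\phi(R)\le-\rho R/4$. Concavity and $\omega^{2\beta}\ge\omega$ give
$$\frac{\phi(\tau)}\tau\le\frac{K+\vartheta}{\sqrt s},\qquad \frac{\phi(\tau)}{\sqrt\tau}\le K\frac{1-\omega^{2\beta}}{\sqrt{1-\omega^2}}+\vartheta\le K\sqrt{1-\omega}+\vartheta .\tag{4.7}$$
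For large $n$, every $\lambda\le C+(K+\vartheta)/\sqrt s$ satisfies $\lambda\sqrt h\le\eta$.

For a shift $\Delta$, consider the curve $\Gamma(t)=\Delta-\phi(T-t)$ on $[t_*,T]$. Its speed $v=\psi'(s)-\nu$ increases in $t$, and $0\le v-v_0\le(K+\vartheta)/\sqrt s$. Define
$$\Psi(t,z)=\begin{cases}p(t,z),&z\ge0,\\[1mm] p(t,z)\exp\Big(-(v-v_0)z-\frac12\int_{t_*}^t(v^2-v_0^2)\Big),&z<0.\end{cases}$$
By (A.3), $\mathcal L\Psi=(v_0-v)p_z\le0$ for $z>0$, and $\mathcal L\Psi=-\dot vz\Psi\le0$ for $z<0$.

Let $\Lambda=\ln\big(\Psi_z(t,0+)/\Psi_z(t,0-)\big)$. By (4.5), $\Lambda\ge c_0\sqrt{t-t_*}+\frac12\int_{t_*}^tv^2$. We expand the square and use $\beta^2=1-2\beta$. For $\tau\le\tau_*$ this gives
$$\Lambda\ge c_0\sqrt{R/2},\qquad \Lambda\ge\frac{K^2}2+\frac{\vartheta K}\beta+\frac{\vartheta^2}8\ln\frac1s-C .\tag{4.8}$$

*Step 3: the parameters.* Let $\chi$ be the length of a standard normal vector in $\mathbb R^3$, and put $\Theta(y)=\ln(\mathbf Ee^{y\chi}/\mathbf Ee^{-y\chi})$ for $y\ge0$. This function is continuous and increasing, $\Theta(0)=0$, and $\Theta(y)\le y^2/2+5\ln(1+y)+C$.

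We construct a nonincreasing function $d(s)$ such that, for $0<\tau\le\tau_*$,
$$I_1(d+\eta,\eta)<\Lambda,\qquad \Theta(y)<I_2(d,\eta),\qquad\text{where } y=K\sqrt{1-\omega}+\vartheta+\tfrac q2\sqrt\tau .\tag{4.9}$$

Where $K\le\vartheta$, take a constant $d=d_0\in(0,1]$ with $I_1(d_0,0)<c_0\sqrt{R/2}$. Here $\eta\le3\vartheta$ and $y\le C\vartheta$. Since $I_2(d_0,0)>0$, (4.9) holds once $\vartheta$ is small.

Where $K>\vartheta$, take
$$\frac{d^2}2=\frac{K^2}2\Big(1-\frac\omega5\Big)+2\vartheta K+D .$$
This exceeds $d_0^2/2$, and it decreases in $s$ because $4\beta^2/5>1/10$. For small $\epsilon$ we have $\vartheta^2\ln(1/s)\ge16D$ throughout this region. Put $\Sigma=K^2\omega+\vartheta K+D$. By (4.8) and $K\sqrt\tau\le C$,
$$\Lambda-\frac{d^2}2\ge\frac\Sigma{10}-C,\qquad \frac{d^2}2-\Theta(y)\ge\frac\Sigma{10}-5\ln(1+K)-C .$$
Since $d\le K+2\vartheta+\sqrt{2D}$, Lemma A.1 bounds both $I_1(d+\eta,\eta)-d^2/2$ and $d^2/2-I_2(d,\eta)$ by
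$$C\Sigma/\sqrt N+C\ln(\Sigma/\vartheta)+C .$$
So (4.9) holds if $N$ and then $D$ are large. In this region we also have
$$d\ge K/2,\qquad \eta\le d/10 .\tag{4.10}$$

*Step 4: from $b$ to $a$.* Suppose that $\Delta\ge-\rho R/4$, and that $b_k\le\Delta-\phi(\tau_k)$ whenever $0<\tau_k<R$. Then $\Gamma(t_*)\ge0$, so $u\ge\Psi$ at time $t_*$. Lemma A.2(a) gives $u\ge\Psi$ on $[t_*,T)$.

Let $\tau_{k-1}\le\tau_*$, and evaluate $d$ and $\eta$ at $s_{k-1}$. By (4.6), (4.9) and Lemma A.1(a), the function $u(t_k-,\cdot)$ is positive at $\Gamma(t_{k-1})+\nu h-(d+\eta)\sqrt h$. For large $n$,
$$\Gamma(t_{k-1})+\nu h\le\Gamma(t_k)-v_0h\le\Gamma(t_k)+\eta\sqrt h .$$
Hence
$$a_k<\Delta-\phi(\tau_k)-d(s_{k-1})\sqrt h\qquad\text{whenever }\tau_{k-1}\le\tau_* .\tag{4.11}$$

*Step 5: from $a$ to $b$.* Let $\Delta=\max\{b_k+\phi(\tau_k):0\le\tau_k<R\}$, which is nonnegative. Suppose that $\Delta>0$, with the maximum attained at $i$. Then $i<n$ and $\phi(\tau_i)>0$, so $\tau_i<\tau_*$.

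We compare $w$ with a barrier along the line
$$\hat\Gamma(\tau)=\frac{\phi(\tau_i)}{\tau_i}\,\tau-\Delta\quad(0\le\tau\le\tau_i),\qquad\text{whose speed is }\hat v=\frac{\phi(\tau_i)}{\tau_i}+\frac q2 .\tag{4.12}$$
By (4.11) and concavity, $-a_k\ge\hat\Gamma(\tau_k)+d(s_i)\sqrt h$ for all $k>i$. Also $w(0,z-\Delta)\le qz$.

Take the barrier that solves $\mathcal L\Psi=0$ on both sides of the line, vanishes on it, and starts from $qz$. By reflection, its transform is
$$\tilde\Psi(\tau,z)=qz\,\mathbf E\,e^{\pm\hat v\mathcal R_\tau}\qquad(\pm z\ge0),$$
where $\mathcal R$ is a three-dimensional Bessel process started at $|z|$. Now $\mathcal R_\tau$ is stochastically smaller than $|z|+\sqrt{\tau_i}\,\chi$. Thus (A.2) holds with $\lambda=\hat v$ and $\ln(A_+/A_-)=\Theta(\hat v\sqrt{\tau_i})$.

By (4.7) and (4.9) at $s_i$, Lemma A.2(b) applies. It gives $w(\tau_i-,\hat\Gamma(\tau_i))<0$, that is, $b_i+\phi(\tau_i)<\Delta$. This is a contradiction. Therefore
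$$b_k\le-\phi(\tau_k)\qquad(0\le\tau_k<R),\tag{4.13}$$
and Step 4 applies with $\Delta=0$.

Finally, $(\tau+Nh)^\beta-(Nh)^\beta\ge c\tau^\beta$ for $\tau\ge h$. So $\phi(\tau)\ge c_1\tau^\beta$ on $[h,\tau^\circ]$ for some small $\tau^\circ$. Moreover, (4.10) and (4.11) give $a_n\le-ch^\beta$. The assertions follow from (4.13) and $u\ge\Psi$, after decreasing $c_1$. $\square$

### 4.5 Proof of Theorem 3.3

*The mass below the floor.* For large $n$ we have $a_n<0=b_n$. Hence $\mathbf P(S_T<0)=\alpha$ and
$$\mathrm{gap}_n=1-e^{qa_n}.\tag{4.14}$$
Cuts do not change the negative part $u^-$. For $x>0$ and $h\le\tau\le\tau^\circ$, Jensen's inequality and Proposition 4.1 give
$$\mathbf P(-x<S_T<0)=u^-(T,-x)\le\mathbf P\big(-x-\nu\tau+\sqrt\tau\,G<-c_1\tau^\beta\big).$$
For small $x$, choose $c_1\tau^\beta=3x$. If $\tau\ge h$, the right side is at most $e^{-x^2/(2\tau)}$. If $\tau<h$, then $x<|a_n|$ and the left side vanishes. Since the left side never exceeds $\alpha$, we obtain
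$$\mathbf P(-x<S_T<0)\le\exp(-cx^{-\beta}),\qquad 0<x\le1 .\tag{4.15}$$
This bound is uniform in $n$, so $\Pi_\infty((0,1))=\alpha$.

*The atom.* Put $\Xi_\tau=B_\tau-\nu\tau$. Then
$$\mathbf P(S_T=0)=u(T-,0)=\mathbf E\,u(T-h,\Xi_h).$$
No cut acts above the curve $-c_1\tau^\beta$, and $u\ge0$ on it. So $u(T-\tau,\Xi_\tau)$, $\tau\ge h$, is a bounded martingale while $\Xi$ stays above this curve. Optional stopping gives
$$\mathbf P(S_T=0)\ge c_1\mathbf P\big(\Xi_\tau>-c_1\tau^\beta\text{ on }(0,\tau^\circ],\ \Xi_{\tau^\circ}\ge1\big)-\mathbf P(\Xi_h\le-c_1h^\beta).$$
As $\beta<1/2$, the first probability is positive by the law of the iterated logarithm and the Markov property. The second tends to zero.

*Extreme losses.* We first show that $S_0\le S_0^0-3\delta$ for some $\delta>0$ independent of $n$. By (4.1), the nonnegative function $g-me^{qx}$ solves the homogeneous equation between dates, and it can only grow when a date is crossed backwards.

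Fix a small $\tau$ and a date with $\tau_j\in[\tau,2\tau]$. On the interval $[-c_1\tau^\beta,-c_1\tau^\beta/2]$ we have $g(t_j,\cdot)\ge1$, whereas
$$m(t_j)e^{qx}\le(1+C\tau)e^{-qc_1\tau^\beta/2}\le1-c .$$
As $S_0$ is bounded, it follows that $y_0-m(0)e^{qS_0}\ge c$. This proves the claim.

Next, $(g-1)^+$ is unchanged at the dates. With $V=S_0+B_{t_k}+\nu t_k$, Jensen's inequality and (4.2) give
$$y_0-1\le\mathbf E_{\mathbf Q}\big(g(t_k,V)-1\big)^++Ct_k\le C\,\mathbf Q(V>b_k)^{1/2}+Ct_k .$$
Hence $b_k\le S_0+C\sqrt{t_k}$ for small $t_k$. So (4.4) applies with $x_0=S_0^0-2\delta$ up to some time $t'>0$ independent of $n$. Thus $S_{t'}$ is stochastically smaller than $S^0_{t'}-2\delta$.

A path that stays below $-L$ does not jump. Therefore
$$\mathbf P(S_T\le x)\ge\mathbf P\Big(S^0_T-2\delta\le x,\ \max_{[t',T]}S^0-2\delta<-L\Big).$$
By the Brownian bridge representation, the conditional probability of the second event given the first tends to one as $x\to-\infty$. So, for $x\le-C$,
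$$\mathbf P(S_T\le x)\ge\tfrac12\mathbf P(S_T^0\le x+2\delta)\ge\mathbf P(S_T^0\le x+\delta).$$
The bounds for the atom and the tail pass to $\Pi_\infty$, because they are lower bounds on closed sets. $\square$

### 4.6 Proof of Theorem 3.4

Use the notation of Section 4.4, with $\epsilon$ so small that (4.13) also holds for $2\epsilon$. Then
$$b_k+\phi(\tau_k)\le-c\tau_k^\beta\qquad(0<\tau_k<R).$$
Let $\Delta<0$ be the maximum of the left side over these dates, attained at $i$.

We show that, for some small $\tau'$ and all large $n$, the inequalities $\Delta\ge-\rho R/4$ and $\tau_i\le\tau'$ cannot both hold. This implies $\max\{\Delta,-\rho R/4\}\le-c$. Step 4 with this shift then gives $a_n\le-c$, and the theorem follows from (4.14) and Theorem 3.2.

Suppose that both inequalities hold, and use the line (4.12). By (4.11), $-a_k\ge\hat\Gamma(\tau_k)+d_k\sqrt h$ for $k>i$, where $d_k=d(s_{k-1})$. For small $\tau'$, (4.7) and (4.10) give
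$$d_k\ge c(\tau_k+h)^{-\beta^2/2},\qquad (\hat v+1)\sqrt h\le\eta(s_i)\le\eta(s_{k-1})\le d_k/10 .$$
Moreover, $0<\hat v\le C/\tau_i$ and $\hat\Gamma$ is bounded. Since $\kappa>0$, the source $-fe^{-qx}$ is at most $-c_2<0$ to the left of the line.

Define
$$\Psi(\tau,z)=\begin{cases}\mathbf P(z+\hat vt+B_t>0\text{ for all }t\le\tau),&z>0,\\ -c_3\tau(1-e^z),&z\le0.\end{cases}$$
For $z>0$ we have $\mathcal L\Psi=0$. For $z<0$ we have $\mathcal L\Psi\ge-c_3(1+\tau/2+\tau\hat v)\ge-c_2$, if $c_3>0$ is small. Since $w\le1$, we have $w\le\Psi$ after the cut at $\tau=0$.

In the first period the source keeps $w$ negative on the line. Indeed, for $0<\delta\le h$ and large $n$,
$$w(\delta-,\hat\Gamma(\delta))\le\mathbf P\big(\hat v\delta+\sqrt\delta\,G>d_n\sqrt h\big)-c\delta\le e^{-d_n^2h/(8\delta)}-c\delta\le\frac\delta he^{-d_n^2/8}-c\delta<0 .$$

Now let $i<k<n$. The first-passage formula gives, for $z>0$,
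$$\Psi(\tau,z)=\Phi\Big(\frac{z+\hat v\tau}{\sqrt\tau}\Big)-e^{-2\hat vz}\Phi\Big(\frac{\hat v\tau-z}{\sqrt\tau}\Big)\le z(\tau^{-1/2}+2\hat v)\le\frac{Cz}\tau .$$
So $e^{\hat vz}\Psi(\tau_k,z)$ satisfies (A.2) with $\lambda=\hat v+1$ and $\ln(A_+/A_-)\le2\ln(1/\tau_k)+C$. For small $\tau'$ this is less than $d_k^2/4\le I_2(d_k,d_k/10)$.

Lemma A.2(b) gives $b_i+\phi(\tau_i)<\Delta$, a contradiction. $\square$

### 4.7 Proof of Theorem 3.5

We shall prove that
$$\alpha-\mathbf P(S_{T-}\le-x)\ge\exp(-Cx^{-\beta}),\qquad Ch^\beta\le x\le1 .\tag{4.16}$$
This implies $a_n\ge-Ch^\beta$, and it identifies the left side with $\mathbf P(-x<S_T<0)$. Together with Proposition 4.1, (4.14) and (4.15), it proves the theorem for finite $n$, since $Y^n_T=e^{qS_T}$. The bounds on the distribution functions then pass to $\Pi_\infty$.

We redefine the barrier notation. Let $N=3600$, $s_\circ\in[Nh,1]$, and let $M$ be large. Put
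$$s=\tau+s_\circ,\qquad K=Ms^{\beta-1/2},\qquad \omega=\sqrt{s_\circ/s},\qquad \psi(s)=Ms^\beta-\sqrt s+Ms_\circ^\beta,$$
$$\eta=\frac{2K\omega}{\sqrt N},\qquad \frac{d^2}2=\frac{K^2}2(1+\omega)-2K,$$
and write $s_k=\tau_k+s_\circ$.

Until $M$ is fixed, constants do not depend on $M$ or $s_\circ$. We have $K\ge cM$ and $\ln(1/s)\le C\ln K$. For large $M$, the function $\psi$ is increasing and $\psi(s)\ge\sqrt s$. Lemma A.1 gives
$$I_1(d,\eta)\le\frac{K^2}2+K^2\omega-2K+C\ln K,\qquad I_2(d,\eta)\ge\frac{K^2}2-2K-C\ln K .\tag{4.17}$$
Let $\Delta\ge0$ be the least nonnegative number such that $a_k\ge-\psi(s_k)-\Delta$ for all $k$.

*Step 1: from $a$ to $b$.* Fix $1\le i<n$. Evaluate $s,K,\omega,\psi,d,\eta$ at $s_i$, and put $\lambda=K/\sqrt s$. For $k>i$, the thresholds $-a_k$ of $w$ do not exceed the constant curve $\Gamma\equiv\psi+\Delta$, whose speed is $q/2$. On $[0,\tau_i]$ take the barrier with transform
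$$\tilde\Psi(\tau,z)=\begin{cases}(1-e^{-q\sqrt s})\big(2\Phi(z/\sqrt{\tau+s_\circ})-1\big),&z\ge0,\\ 4e^{-\lambda\psi+\lambda^2\tau/2}\sinh(\lambda z),&z<0.\end{cases}$$
It satisfies $\mathcal L\Psi=0$ for $z\neq0$.

Initially $w(0-,\Gamma+z)\ge1-e^{-q(\psi+z)}\ge\Psi(0,z)$. This is clear for $z\ge-\psi$. For $z<-\psi$ it follows from $\lambda\ge q$ and $4\sinh(\lambda|z|)\ge e^{\lambda|z|}$. The cut at $\tau=0$ preserves the inequality.

The function $\tilde\Psi(\tau,\cdot)$ satisfies (A.1) with $A_+=c$ and $A_-=4\lambda e^{-\lambda\psi+K^2/2}$. Since $\lambda\psi=K^2-K+K^2\omega^{2\beta}$, for large $M$
$$\ln(A_+/A_-)\ge\frac{K^2}2+K^2\omega-K-C\ln K>\max\{0,I_1(d,\eta)\}.$$
As $\kappa=0$, Lemma A.2(a) gives $w\ge\Psi$ on $[0,\tau_i)$. Hence $w(\tau_i-,\Gamma-d\sqrt h)$ is at least a positive multiple of $\mathbf E\tilde\Psi(\tau_{i+1},\sqrt h(G-d))$. This is positive by Lemma A.1(a). Therefore
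$$b_i>-\psi(s_i)-\Delta+d(s_i)\sqrt h,\qquad 1\le i<n .\tag{4.18}$$

*Step 2: from $b$ to $a$.* Consider $u$ and the curve $\Gamma(t)=-\psi(s)-\Delta$ on $[0,T]$. Put $\Omega=K^{2/3}/s$, which increases in $t$. For large $M$, the speed $v=(\beta K-\frac12)/\sqrt s-\nu$ satisfies
$$1\le v\le K/\sqrt s,\qquad 0\le\dot v\le\Omega^{3/2}.$$
Let $K_0$ be the value of $K$ at $t=0$. Define
$$\Psi(t,z)=\begin{cases}2(1-e^{-2vz}),&z\ge0,\\ A(t)\,ze^{-vz-\Omega z^2/2},&z<0,\end{cases}\qquad A(t)=\alpha\exp\Big(-2K_0^{4/3}-\int_0^t\big(\tfrac12v^2+2\Omega\big)\Big).$$
For $z>0$ we have $\mathcal L\Psi=4\dot vze^{-2vz}\ge0$. For $z<0$, (A.3) gives
$$\mathcal L\Psi=|\Psi|\Big(\frac\Omega2+\frac{\Omega^2+\dot\Omega}2z^2-\dot v|z|\Big)\ge0 .$$

At $t=0$ we have $\Psi\ge-\alpha$ everywhere, because $|z|e^{v|z|-\Omega z^2/2}\le e^{2v^2/\Omega}\le e^{2K_0^{4/3}}$. Also $\Psi>1$ for $z\ge1$. For large $M$ and then large $n$, we have $S_0\ge\Gamma(0)+1\ge\Gamma(0)+d\sqrt h$. So $u\le\Psi$ initially, and $S_0$ serves as the threshold at time $0$. The later thresholds are controlled by (4.18).

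Using $\beta^2=1-2\beta$ again, together with $M\le CK_0$, we find
$$\frac12\int_0^tv^2\le\frac{K^2-K_0^2}2-\frac K\beta+C\ln K+CK_0,\qquad \int_0^t\Omega\le CK^{2/3}.$$
For large $M$, the term $-K_0^2/2$ absorbs $CK_0+2K_0^{4/3}$. Since $1/\beta>2$, (4.17) gives
$$\ln\frac{4v}{A(t)}\le\frac{K^2}2-\frac K\beta+CK^{2/3}<I_2(d,\eta).\tag{4.19}$$

Within one period $s$ decreases at most by a factor $2$. So every value $\bar v$ of $v$ on $[t_k,t_{k+1}]$ lies in $[0,\lambda]$, where now $\lambda=2K/\sqrt s$ at $s_k$. Thus $e^{\bar vz}\Psi(t_k,z)$ satisfies (A.2) with $A_+=4v(t_k)$ and $A_-=A(t_k)$, and $\lambda\sqrt h\le\eta$.

Lemma A.2(b) gives $u\le\Psi$, and $a_k>-\psi(s_k)-\Delta$ for every $k$. By minimality, $\Delta=0$.

*Step 3: conclusion.* Fix $M$. At $t=T$, the point $z=-\sqrt{s_\circ}$ corresponds to the position $-x$ with $x=2Ms_\circ^\beta$. By (4.19),
$$-u(T-,-x)\ge A(T)\sqrt{s_\circ}\,e^{-K^{2/3}/2}\ge e^{-CK^2},\qquad K^2=M^2s_\circ^{-\beta^2}=Cx^{-\beta}.$$
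Letting $s_\circ$ range over $[Nh,1]$ proves (4.16). $\square$

## Appendix

### A.1 A Gaussian Lemma

For $d,\eta\ge0$ define the continuous functions
$$I_1(d,\eta)=\ln\frac{\mathbf E\,(d-G)^+e^{\eta(d-G)}}{\mathbf E\,(G-d)^+e^{-\eta(G-d)}},\qquad I_2(d,\eta)=\ln\frac{\mathbf E\,G^+e^{-\eta G-\eta^2G^2}}{\mathbf E\,Ge^{\eta G}\mathbf 1_{\{G>d\}}}.$$
Note that $I_1(0,0)=0$ and $I_2(d,0)=d^2/2$.

**Lemma A.1.** *With an absolute constant $C$, both $I_1-d^2/2$ and $d^2/2-I_2$ are at most*
$$\eta d+\eta^2/2+3\ln(1+d+\eta)+C .$$
*Let $A_\pm>0$ and $0\le\lambda\sqrt h\le\eta$.*

*(a) Suppose that $\ln(A_+/A_-)>I_1(d,\eta)$ and*
$$H(z)\ge A_+ze^{-\lambda z}\quad(z\ge0),\qquad H(z)\ge A_-ze^{\lambda|z|}\quad(z<0).\tag{A.1}$$
*Then $\mathbf EH(\sqrt h(G-d))>0$.*

*(b) Suppose that $\ln(A_+/A_-)<I_2(d,\eta)$ and*
$$H(z)\le A_+ze^{\lambda z}\quad(z\ge0),\qquad H(z)\le A_-ze^{-\lambda|z|-\lambda^2z^2}\quad(z<0).\tag{A.2}$$
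*Then $\mathbf E\big(H(\sqrt\delta G);\ \sqrt\delta G\notin[0,d\sqrt h]\big)<0$ for $0<\delta\le h$.*

**Proof.** Parts (a) and (b) follow by inserting the bounds on $H$.

Put $\varrho=1+d+\eta$. By exponential tilting, the numerator in $I_1$ is at most $\varrho e^{\eta d+\eta^2/2}$. After a shift by $d$, the same bound multiplied by $e^{-d^2/2}$ holds for the denominator in $I_2$. Restricting to $0<G-d<1/\varrho$ shows that the denominator in $I_1$ is at least $c\varrho^{-2}e^{-d^2/2}$. Restricting to $0<G<1/\varrho$ shows that the numerator in $I_2$ is at least $c\varrho^{-2}$. $\square$

### A.2 A Comparison Lemma

Fix a drift $\nu'$, an interval $[t_*,t^*]$ and dates $t_k$ at distance $h$. Put $\mathcal L=\partial_t-\frac12\partial_x^2+\nu'\partial_x$. All functions below grow at most exponentially in space.

A *cut solution* $u$ solves $\mathcal Lu=F$ between dates, with a given smooth source $F\le0$. At each date, its positive values to the left of a threshold are replaced by zero.

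A *barrier* along a smooth curve $\Gamma$ is a function $\Psi(t,z)$ of the moving coordinate $z=x-\Gamma(t)$ with $z\Psi\ge0$. It is continuous, except possibly at $(t_*,0)$. For $t>t_*$ it is of class $C^{1,2}$ on each of the sets $z\ge0$ and $z\le0$. We write $u\ge\Psi$ for $u(t,\Gamma(t)+z)\ge\Psi(t,z)$.

The *speed* of the curve is $v=\dot\Gamma-\nu'$, and the *transform* of the barrier is $\tilde\Psi=\exp(vz+\frac12\int_{t_*}^tv^2)\Psi$. For $z\ne0$,
$$\mathcal L\Psi=\Psi_t-\tfrac12\Psi_{zz}-v\Psi_z=e^{-vz-\frac12\int_{t_*}^tv^2}\big(\tilde\Psi_t-\tfrac12\tilde\Psi_{zz}-\dot vz\tilde\Psi\big).\tag{A.3}$$

**Lemma A.2.** *Let $u$ be a cut solution and $\Psi$ a barrier along $\Gamma$.*

*(a) Let $F=0$, $\mathcal L\Psi\le0$ for $z\ne0$, and $\Psi_z(t,0+)\ge\Psi_z(t,0-)$. Suppose that the threshold at every date $t_k\in(t_*,t^*)$ is at most $\Gamma(t_k)$. If $u\ge\Psi$ at $t_*$, then $u\ge\Psi$ on $[t_*,t^*)$.*

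*(b) Let $t_*,t^*$ be dates, let $\mathcal L\Psi\ge F$ for $z\ne0$, and let $u\le\Psi$ at $t_*$. Suppose that at every date $t_k\in[t_*,t^*)$:*

- *the threshold is at least $\Gamma(t_k)+d_k\sqrt h$;*
- *for every value $\bar v$ of $v$ on $[t_k,t_k+h]$, the function $e^{\bar vz}\Psi(t_k,z)$ satisfies the hypotheses of Lemma A.1(b) with $d=d_k$.*

*Then $u(t-,\Gamma(t))<0$ and $u(t-,\cdot)\le\Psi$ for $t_*<t\le t^*$. At the first date, the second condition may be dropped if $u(t-,\Gamma(t))<0$ is known for $t_*<t\le t_*+h$.*

**Proof.** Run the process $(t-\delta,\,x-\nu'\delta+B_\delta)$ backwards in time from $(t,x)$.

(a) We use the Itô–Tanaka formula with local time on a curve [12]. The additional term is a nonnegative multiple of $\Psi_z(0+)-\Psi_z(0-)$. Hence $\Psi$ is a submartingale along the process, while $u$ is a martingale between dates. So the inequality is preserved between dates. Cuts preserve it too, because they act only where $\Psi\le0$.

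(b) Suppose that $u\le\Psi$ at $t_k$. After the cut, also $u\le0$ for $0\le z<d_k\sqrt h$. Let $t=t_k+\delta$ with $0<\delta\le h$, and let $\bar v$ be the mean of $v$ on $[t_k,t]$. Since $F\le0$, a Gaussian change of measure gives
$$u(t-,\Gamma(t))\le e^{-\bar v^2\delta/2}\,\mathbf E\Big(e^{\bar v\sqrt\delta G}\Psi(t_k,\sqrt\delta G);\ \sqrt\delta G\notin[0,d_k\sqrt h]\Big).$$
This is negative by Lemma A.1(b).

Thus $\Psi-u\ge0$ at time $t_k$ and on the curve. Along the process, $\Psi-u$ is a supermartingale until the curve or the time $t_k$ is reached. Hence $u\le\Psi$ during the whole period. The next cut only lowers $u$, and induction completes the proof. $\square$
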